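# A Black-Box Lower Bound for Matching Normalizing Flows to Batch-Sampled Probability Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

CNF Matching trains a continuous normalizing flow (CNF) to follow a target path from noise to data by minimizing the probability path divergence (PPD). Half the PPD, plus the endpoint error of the path, bounds the total variation error of the model. We show that, relative to a random oracle, this guarantee can be vacuous across all regular paths sampled from a batch of data.

We construct distributions on the $d$-dimensional torus that a CNF with one oracle call per evaluation generates to within $O(1/d)$. Yet the guarantee is at least $1-O(1/d)$ for every path and vector field within a budget of $2^{d/200}$. The budget limits the batch size, the parameter bits, the log-derivatives of the sampling kernel, and the field's oracle calls, magnitude and divergence. The path may be nonlinear in the data distribution and fitted to it, but its sampler may not call the oracle. The constant $1$ is sharp. The proof rests on a conservation law for a trimmed mixture of kernels.

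## 1 Introduction

A CNF generates samples by moving noise along a learned vector field. Ben-Hamu et al. (2022) proposed to train it without solving an ODE: choose a path of densities $p_t$ from the prior to the data, and penalize the residual of the logarithmic continuity equation along that path. They proved that this loss, the PPD, controls the error of the generated density. They also stressed that the path need not come from a diffusion, provided that one can sample it and differentiate its log density.

Following a path asks more of a network than reaching its endpoint. For the Gaussian path, there is good evidence that the intermediate times can be intractable even when the data are easy to sample (Ghio et al., 2024; Montanari & Vu, 2025). The natural response is to design a better path. One can change the kernel, add auxiliary variables, couple a batch of data to a batch of noise (Pooladian et al., 2023; Tong et al., 2024), or learn the kernel (Bartosh et al., 2024). Can some such design give small PPD whenever a small CNF generates the data?

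We prove that the answer is no in the black-box setting. The data come from two coupling layers whose conditioners are random functions. The trained field may call these functions, while the path sampler sees only data and its own fitted parameters. For paths and fields within the budget of Definition 1, the result has four features:

(i) It covers every rule that turns a batch into a sample of $p_t$, with no Markov, product or linear structure assumed.

(ii) It covers every field, although many different fields generate the same path.

(iii) It is exponential, and it allows the parameters to depend arbitrarily on the data distribution.

(iv) It is sharp. A path that ends near the data has PPD at least $2-o(1)$, and the zero field attains this value on a suitable path.

The usual approach to such a bound is to find a time at which the marginal $p_t$ is hard to produce. That approach cannot work here, because Section 5.3 gives a path whose marginals are all produced accurately by a small CNF. We instead use the linearity of the continuity equation in the density.

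## 2 Preliminaries

Let $\mathcal M$ be a complete oriented Riemannian manifold without boundary, with a fixed prior density $p_0$. Time $t$ is uniform on $[0,1]$, and $\iint$ denotes integration over $[0,1]\times\mathcal M$. Logarithms are natural, and $\mathrm{TV}$ is half the $L^1$ distance. For a time-dependent field $v$, put
$$\mathcal L_v f=\partial_t f+\operatorname{div}(fv).$$
The PPD of order $\ell\ge1$ between a path $p$ and the CNF of $v$ is
$$D_\ell(p,v)=\mathbb E_{t,\,x\sim p_t}\big|\partial_t\log p_t+\langle\nabla\log p_t,v\rangle+\operatorname{div}v\big|^\ell .$$
Thus $D_\ell^{1/\ell}\ge D_1=\iint|\mathcal L_vp|$.

Let $q_t$ be the density generated by $v$ from $p_0$. Theorem 2 of Ben-Hamu et al. (2022) gives $\mathrm{TV}(p_t,q_t)\le D_1/2$ for all $t$, and hence
$$\mathrm{TV}(q_1,p_{\rm data})\le\tfrac12D_1(p,v)+\mathrm{TV}(p_1,p_{\rm data}).\tag{1}$$

On a complete manifold, a $C^1$ field $X$ with $|X|$ and $\operatorname{div}X$ integrable satisfies $\int\operatorname{div}X=0$ (Gaffney, 1954). Suppose that $f,v$ are $C^1$, that $v$ and $\operatorname{div}v$ are bounded, and that $f,\partial_tf,|\nabla f|$ are integrable. Then
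$$\iint\mathcal L_vf=\int f_1-\int f_0.\tag{2}$$

## 3 Limits of matching CNFs and target paths

### 3.1 Data distributions

Let $d$ be a multiple of $12$, and set $k=d/4$ and $N=2^k$. The set of *labels* is $\mathcal Y=\{0,1\}^k\times\{0,1\}^{3k}$, so $|\mathcal Y|=N^4$. The oracle consists of independent uniformly random functions
$$F:\{0,1\}^k\to\{0,1\}^{3k},\qquad G:\{0,1\}^{3k}\to\{0,1\}^k.$$
The data labels are
$$S=\{(s\oplus G(F(s)),\,F(s)):s\in\{0,1\}^k\}.$$
Call $h(y)=y'\oplus G(r)$ the *seed* of the label $y=(y',r)$. The set $S$ contains exactly one label with each seed.

Fix any measurable read-out map $[\,\cdot\,]:\mathcal M\to\mathcal Y$. The *endpoint error* of a path is
$$\delta(p)=\mathrm{TV}\big(\text{law of }[x]\text{ for }x\sim p_1,\ \mathrm{Unif}(S)\big).$$

The lower bound holds for every manifold, prior and read-out. For the separation we use $p_{\rm data}=N^{-1}\sum_{y\in S}\beta_y$ in two settings.

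*Torus.* Here $\mathcal M=\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with the uniform prior. The density $\beta_y$ is a product of von Mises densities with center $\pi y$ and concentration $\kappa=10\log d$.

*Euclidean.* Here $\mathcal M=\mathbb R^{2d}=\mathbb C^d$ with the standard Gaussian prior. The density $\beta_y$ is Gaussian with center $((-1)^{y_j})_{j\le d}$ and covariance $\sigma^2I$, where $\sigma^{-2}=100\log d$.

In both settings $[x]$ is the label of the nearest center.

**Proposition 1.** *In both settings, $\delta(p)\le \mathrm{TV}(p_1,p_{\rm data})+O(1/d)$ for every path $p$. For every $(F,G)$ there is a smooth field $u$ whose CNF generates $p_{\rm data}$ to within $O(1/d)$ in total variation. The field and its divergence are bounded by a polynomial in $d$. Evaluating them takes at most one oracle call and $O(d)$ arithmetic operations and evaluations of fixed coordinatewise functions.*

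The proof is in Appendix A.

### 3.2 Target paths and vector fields

A sampler for $p_t$ draws a batch of data and processes it, possibly using further randomness. We describe its output by a kernel.

**Definition 1.** A *matching scheme with budget $Q\ge2$* consists of a batch size $m\le Q$ and a set $\Theta$ of at most $2^Q$ parameter values, fixed before $(F,G)$ is drawn. Each $\theta\in\Theta$ specifies two objects.

1. Probability densities $K_t(x|\mathbf y)$, indexed by batches $\mathbf y\in\mathcal Y^m$. They are positive and $C^1$ in $(t,x)$, and every batch satisfies
$$\mathbb E_{t,\,x\sim K_t(\cdot|\mathbf y)}\big[|\partial_t\log K|^2+|\nabla\log K|^2\big]\le Q^2.\tag{3}$$
2. A deterministic measurable procedure. On input $(t,x)$ it makes at most $Q$ adaptive calls to $F$ and any number of calls to $G$, and returns a tangent vector and a number.

The target path of $\theta$ is
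$$p_t(x)=\mathbb E_{\mathbf y\sim\mathrm{Unif}(S)^m}K_t(x|\mathbf y).$$
We call $\theta$ *admissible* for $(F,G)$ if this path starts at the prior and the procedure returns $v(t,x)$ and $\operatorname{div}v(t,x)$ for a $C^1$ field with $|v|,|\operatorname{div}v|\le Q$.

All other computation is free, and one scheme can contain every kernel and network pair that can be described in fewer than $Q$ bits. Giving the sampler labels only helps it, since it can draw a data point from $\beta_y$ itself.

The ideal Gaussian and product von Mises paths of Ben-Hamu et al. have $m=1$ and satisfy (3) with polynomial $Q$. Larger $m$ allows paths that are nonlinear in the data distribution. For example, let $X_t$ interpolate linearly between a noise point and the data point assigned to it by minibatch optimal transport, and add independent Gaussian noise of width $\tau$. By convexity of Fisher information, the left side of (3) is at most $(\dim\mathcal M+\mathbb E|\dot X_t|^2)/\tau^2$.

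**Theorem 1.** *Fix a matching scheme with budget $Q$, and let $\varepsilon>0$. With probability at least $1-40\,Q^4\,2^{-d/24}/\varepsilon$ over $(F,G)$, every admissible $\theta$ satisfies*
$$D_\ell(p,v)^{1/\ell}\ge 2\big(1-\delta(p)\big)-\varepsilon\qquad\text{for all }\ell\ge1.\tag{4}$$

Taking $\varepsilon=2^{-d/100}$ and using Proposition 1 gives the separation.

**Corollary 1.** *In the torus and Euclidean settings, fix a scheme with budget $Q\le2^{d/200}$. With probability at least $1-40\cdot2^{-d/100}$, the right side of (1) is at least $1-O(1/d)$ for every admissible $\theta$. For the field of Proposition 1, the left side of (1) is $O(1/d)$.*

By Jensen's inequality, (4) also holds when $D_\ell$ is computed against $K(\cdot|\mathbf y)$ and then averaged over batches, as it is in practice.

The theorem also constrains flow matching. Suppose that $\mathcal M$ is compact and $p,v$ are $C^2$, and put $r=\mathcal L_vp/p$. If $w$ is any $C^1$ field that generates $p$, then
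$$D_1^2\le D_2=\iint r\operatorname{div}(p(v-w))=-\mathbb E\langle\nabla r,v-w\rangle .$$
Hence $\mathbb E|v-w|^2\ge D_1^4/\mathbb E|\nabla r|^2$. Under the conditions of Corollary 1 on the torus, with $\delta(p)\le1/2$, this is an inverse-polynomial lower bound on the flow matching loss whenever $v$ and the first two derivatives of $v$ and $\log K$ are polynomially bounded.

### 3.3 Trimmed mass conservation

Fix a kernel, and suppose for now that the batch is uniform on all of $\mathcal Y^m$. We discount the batches that contain a label which can be guessed from $(t,x)$. Choosing the discount by optimization makes it commute with $\mathcal L_v$.

For $a\in\mathbb R^{\mathcal Y}$ write $a(\mathbf y)=\sum_{i=1}^m a_{y_i}$. Define the *trimmed density*
$$\rho_t(x)=\min_{\|a\|_2^2\le N}\ |\mathcal Y|^{-m}\sum_{\mathbf y}e^{-a(\mathbf y)}K_t(x|\mathbf y).\tag{5}$$
Let $a=a(t,x)$ be the minimizer, and put $W=W_{\mathbf y}(t,x)=e^{-a(\mathbf y)}$. Let $\omega_{\mathbf y}\propto K_t(x|\mathbf y)$ be the posterior probability of the batch. The surviving posterior weight of a label $y$ is
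$$b_y(t,x)=\sum_{\mathbf y}\omega_{\mathbf y}W_{\mathbf y}\,\#\{i:y_i=y\}.$$

**Lemma 1.** *The minimizer is unique and has positive entries. Moreover,*
$$\sum_ya_y\le N^{5/2},\qquad \sum_yb_y\le m,\qquad \max_y b_y\le N^{-1/2}.\tag{6}$$
*For every $C^1$ field $v$ with bounded magnitude and divergence,*
$$|\mathcal Y|^{-m}\sum_{\mathbf y}\iint W_{\mathbf y}\,\mathcal L_vK(\cdot|\mathbf y)=\int\rho_1-\int\rho_0.\tag{7}$$

*Proof.* The constant batches $(y,\dots,y)$ make the objective strictly convex. All its partial derivatives are negative, so the constraint is active, and the Lagrange condition reads $b=\lambda a$ with $\lambda>0$. Hence $a>0$, and
$$\lambda N=\langle a,b\rangle=\sum_{\mathbf y}\omega_{\mathbf y}\,a(\mathbf y)e^{-a(\mathbf y)}\le1.$$
Therefore $b_y\le\lambda\sqrt N\le N^{-1/2}$. The other two bounds in (6) follow from Cauchy–Schwarz and $W\le1$.

For a positive vector $z=(z_{\mathbf y})$, let $\Phi(z)=\min_{\|a\|^2\le N}\sum_{\mathbf y}e^{-a(\mathbf y)}z_{\mathbf y}$, and let $W(z)$ be the optimal weights. They are continuous in $z$, by compactness and uniqueness. Minimality gives
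$$\langle W(z'),z'-z\rangle\le\Phi(z')-\Phi(z)\le\langle W(z),z'-z\rangle .$$
So $\Phi$ is $C^1$, with $\nabla\Phi=W$ and $\Phi(z)=\langle W(z),z\rangle$. Use the first identity for $\partial_t\rho+\langle v,\nabla\rho\rangle$ and the second for $\rho\operatorname{div}v$. This yields
$$\mathcal L_v\rho=|\mathcal Y|^{-m}\sum_{\mathbf y}W_{\mathbf y}\,\mathcal L_vK(\cdot|\mathbf y).$$
By (3) and $W\le1$, identity (2) applies to $\rho$ and proves (7). ∎

If $x$ reveals no label at time $0$ and some label at time $1$, the right side of (7) is close to $-1$, whatever the field is. It remains to transfer this loss of mass to the actual target path.

### 3.4 Proof of Theorem 1

It suffices to treat $\ell=1$. Put $\eta=QN^{-1/6}$. We may assume $\varepsilon<2$ and $\eta\le1/100$, since the statement is otherwise trivial.

Let $\mathcal B$ be the event that some admissible parameter violates (4). On $\mathcal B$, choose one such parameter $\theta=\theta(F,G)$. Off $\mathcal B$, set $\theta=\bot$. The objects $K,p,v,a,W,\delta$ refer to this parameter.

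**Two experiments.** Both experiments first draw $(F,G)$. The *data experiment* then draws $\mathbf y\sim\mathrm{Unif}(S)^m$. The *reference experiment* draws $\mathbf y\sim\mathrm{Unif}(\mathcal Y)^m$ independently of $(F,G)$. Both then draw $t$ and, conditionally independently,
$$x\sim K_t(\cdot|\mathbf y),\qquad x_0\sim K_0(\cdot|\mathbf y),\qquad x_1\sim K_1(\cdot|\mathbf y).$$
Write $\mathsf E$ and $\mathsf E'$ for the respective expectations *restricted to $\mathcal B$*, so that $\mathsf E1=\mathsf E'1=\Pr(\mathcal B)$. Put
$$W_0=W_{\mathbf y}(0,x_0),\qquad W_1=W_{\mathbf y}(1,x_1),\qquad R=\frac{\mathcal L_vK(\cdot|\mathbf y)}{K(\cdot|\mathbf y)}(t,x).$$
By (3) and admissibility, $R$ has $L^2$ norm at most $Q+Q^2+Q\le2Q^2$ in both experiments. Applying (7) conditionally on $(F,G)$ gives
$$\mathsf E'[WR]=\mathsf E'W_1-\mathsf E'W_0.\tag{8}$$

The next lemma, proved in Appendix B, expresses that the field knows almost nothing about a batch that survives trimming.

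**Lemma 2.** *We have $|\mathsf E[WR]-\mathsf E'[WR]|\le20Q^2\eta$. Every $[0,1]$-valued function $f$ of $(\theta,\mathbf y,x_0,x_1)$ satisfies $|\mathsf Ef-\mathsf E'f|\le4\eta$.*

**Discarding memorized labels.** The parameter may store some elements of $S$, and we set these aside. For a batch $\mathbf z$ and a label $y$, define
$$c(\mathbf z,y)=\mathbb E_{t,\,x\sim K_t(\cdot|\mathbf z)}a_y(t,x)+\mathbb E_{x\sim p_0}a_y(0,x)+\Pr_{x\sim K_1(\cdot|\mathbf z)}([x]=y).$$
The function $c$ is determined by $\theta$, and (6) gives $\sum_yc(\mathbf z,y)\le3N^{5/2}$. Put
$$C(y)=\mathbb E_{\mathbf z\sim\mathrm{Unif}(S)^m}\big[c(\mathbf z,y)\mathbf 1\{y\notin\mathbf z\}\big],\qquad S'=\{y\in S:C(y)\le1/N\},$$
$$\Xi=\sum_{y\in S}\min\{1/N,C(y)\}=\frac{|S\setminus S'|}{N}+\sum_{y\in S'}C(y).$$

**Lemma 3.** $\mathsf E\,\Xi\le18\eta^2$.

The proof is in Appendix C.

**A test function.** Define
$$\varphi(t,x)=\exp\Big(-\sum_{y\in S'}a_y(t,x)\Big)\in[0,1].$$
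Unlike $W$, this function does not depend on the batch. By (2), $\iint\mathcal L_vp=0$, so
$$D_1\ge\iint(1-2\varphi)\mathcal L_vp=-2\iint\varphi\,\mathcal L_vp .$$
Since $\mathcal L_v$ is linear, it follows that
$$\tfrac12\mathsf ED_1\ge-\mathsf E[\varphi R].\tag{9}$$

Call a batch *good* if its entries are distinct and lie in $S'$. Given $(F,G)$, the data batch fails to be good with probability at most $m^2/N+m\Xi$. For a good batch,
$$0\le W-\varphi\le\sum_{y\in S',\,y\notin\mathbf y}a_y(t,x),$$
and the conditional expectation of the right side is at most $\Xi$. Hence
$$\mathsf E(W-\varphi)^2\le \mathsf E|W-\varphi|\le m^2/N+(m+1)\mathsf E\,\Xi\le28Q\eta^2.$$
By Cauchy–Schwarz, $|\mathsf E[(W-\varphi)R]|\le8Q^3\eta$. Combining this with (8), (9) and Lemma 2 gives
$$\tfrac12\mathsf ED_1\ge\mathsf E'W_0-\mathsf E'W_1-18Q^3\eta.\tag{10}$$

**Time $0$.** For a good batch, $1-W_0\le\sum_{y\in S'}a_y(0,x_0)$. In the data experiment, $x_0$ has law $p_0$ given $(F,G)$. Since a fixed label is absent from a batch with probability at least $1/2$, we have $\mathbb E_{p_0}a_y(0,\cdot)\le2C(y)$. Therefore
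$$\mathsf E(1-W_0)\le m^2/N+(m+2)\mathsf E\,\Xi\le Q\eta .$$
Lemma 2 now gives $\mathsf E'W_0\ge\Pr(\mathcal B)-(Q+4)\eta$.

**Time $1$.** In (5), use the competitor that equals $\sqrt N$ at the label $[x]$ and vanishes elsewhere. This gives
$$\mathsf E'W_1\le\mathsf E'\mathbf 1\{[x_1]\notin\mathbf y\}+e^{-\sqrt N}.$$
In the data experiment, conditionally on $(F,G)$,
$$\Pr([x_1]\notin\mathbf y)\le\Pr([x_1]\notin S')+\Pr([x_1]\in S',\ [x_1]\notin\mathbf y)\le\delta+\Xi .$$
Lemmas 2 and 3 yield $\mathsf E'W_1\le\mathsf E\delta+6\eta$.

**Conclusion.** Substituting the two endpoint bounds in (10) gives
$$\mathsf ED_1\ge2\,\mathsf E(1-\delta)-40Q^3\eta .$$
On $\mathcal B$ we have $D_1<2(1-\delta)-\varepsilon$. Hence $\varepsilon\Pr(\mathcal B)\le40Q^3\eta=40Q^42^{-d/24}$. ∎

## 4 Previous works

### 4.1 Relations to path matching methods

The PPD and the bound behind (1) are due to Ben-Hamu et al. (2022). Flow matching (Lipman et al., 2023) instead regresses onto one particular field that generates the path. Huang et al. (2025) bound its total variation error by a quantity equal to $D_1/2$, and add a conditional version of $D_1$ to the loss. Theorem 1 limits these guarantees at the population level, with exact derivatives and perfect optimization.

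### 4.2 Relations to lower bounds for diffusion models

The closest results concern specific paths. Ghio et al. (2024) use statistical physics to locate hard phases along Gaussian and erasure paths. Montanari & Vu (2025) show, under an information-computation gap conjecture, that an easily sampled distribution can have an intractable Gaussian denoiser, and they derive consequences for sample quality. Dogariu & Bruna (2026) prove width lower bounds for shallow approximations of the Ornstein–Uhlenbeck denoising drift. Xun & Price (2026) address a different cost, the number of queries to a given score oracle.

These results leave open whether another path, or another field generating the same path, removes the obstruction. Theorem 1 excludes both within Definition 1, including for batch-coupled and fitted paths. It needs no conjecture, but it is an oracle result, so it does not imply the earlier statements about ordinary networks.

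### 4.3 Relations to earlier proof techniques

The data are produced by a two-round Feistel network, the discrete counterpart of additive coupling layers (Dinh et al., 2015). Setting aside likely labels resembles the elimination of heavy queries in black-box separations (Impagliazzo & Rudich, 1989). Lemmas 2 and 3 use the standard idea that bounded advice says little about unqueried oracle values (Yao, 1990; Unruh, 2007). The chain rule in Lemma 1 is a smooth, multi-density form of renormalization for transport equations (DiPerna & Lions, 1989). The new ingredient is the functional (5), which makes the surviving labels hard to guess and also obeys this chain rule.

## 5 Examples

Three examples show the limits of Theorem 1. They use the convex path of Moser Flow (Moser, 1965; Rozen et al., 2021), with $m=1$ and
$$K_t(\cdot|y)=(1-\lambda_t)p_0+\lambda_t\beta_y,\qquad\lambda_t=\sin^2(\gamma t),\quad 0<\gamma\le\pi/2.\tag{11}$$
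The time term in (3) is at most $2\dot\lambda^2/(\lambda(1-\lambda))=8\gamma^2$. On the torus, convexity bounds the space term by $d\kappa^2$. So a polynomial budget suffices for this kernel.

### 5.1 The constant is sharp

On the torus, take $v=0$ in (11). Then $D_1=\lambda_1\|p_{\rm data}-p_0\|_1\le2\lambda_1$, while $\delta\le1-\lambda_1+O(1/d)$. Hence $D_1\le2(1-\delta)+O(1/d)$ for every choice of $\lambda_1$. For $\ell=1$, the zero field therefore attains the whole trade-off in (4).

### 5.2 The bounds on the field are needed

On the torus, replace $\beta_y$ by a product of translates of a density $\psi^2$, where $\psi$ is smooth and supported in $(-\pi/4,\pi/4)$. Take $\lambda_1=1-1/d$. The left side of (3) is then $O(d)$, and $\delta\le1/d$.

Put $\nu=N^{-1}\sum_s\beta_{(s,0)}$ and $\tilde p_t=(1-\lambda_t)p_0+\lambda_t\nu$. Solve $\Delta f=p_0-\nu$. The field $w=\dot\lambda_t\nabla f/\tilde p_t$ generates $\tilde p$ and does not involve the oracle.

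The volume-preserving map $\Psi$ of Appendix A satisfies $\Psi_*\tilde p_t=p_t$. Hence the pushed-forward field $\Psi_*w$ has $D_\ell=0$. Evaluating this field and its divergence takes one call to $G$ and one to $F$. So Theorem 1 fails if the bounds on $|v|$ and $|\operatorname{div}v|$ are dropped.

### 5.3 The marginals can all be easy

Work on $\mathbb T^d\times\mathbb R$ with prior $\mathrm{Unif}\otimes\mathcal N(0,1)$, and let the read-out ignore the last coordinate $z$. Use (11) with $\gamma=\pi/2$ and components $\beta_y\otimes\mathcal N(d,1)$. Theorem 1 applies to this path with $\delta=O(1/d)$.

**Proposition 2.** *For this path, there is a field with polynomially bounded magnitude and divergence, and at most one oracle call per evaluation, such that $\sup_t\mathrm{TV}(p_t,q_t)=O(1/d)$.*

*Proof.* We use $z$ as a clock and move the mass in $d$ portions. Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. For $\lambda\in[0,1]$ put
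$$g_\lambda=\frac1d\sum_{j=0}^{d-1}\mathcal N\big(d\,\zeta(d\lambda-j),1\big).$$
This path is generated by the posterior mean $e(\lambda,z)$ of the component speeds $d^2\zeta'(d\lambda-j)$. Thus $|e|=O(d^2)$. The derivative $\partial_ze$ is the posterior covariance of speed and center, so it is $O(d^3)$.

Let $u$ be the torus field of Proposition 1, with densities $\mu_t$, and put $\tau(z)=\zeta(z/d)$. Define
$$f_\lambda(x,z)=\mu_{\tau(z)}(x)\,g_\lambda(z),\qquad v=\big(\tau'(z)\,e\,u(\tau(z),x),\ e\big).$$
The product rule gives
$$\partial_\lambda f+\operatorname{div}(fv)=\mu\big(\partial_\lambda g+\partial_z(ge)\big)+ge\tau'\big(\partial_\tau\mu+\operatorname{div}_x(\mu u)\big)=0.$$
At most one component of $g_\lambda$ has its center strictly between $0$ and $d$. So $f_\lambda$ is within $O(1/d)$ of $(1-\lambda)p_0+\lambda\,p_{\rm data}\otimes\mathcal N(d,1)$. In particular, $f_0$ is within $O(1/d)$ of the prior. Flows preserve total variation, and the time change $\lambda=\lambda_t$ completes the proof. ∎

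Thus the bound $\sup_t\mathrm{TV}(p_t,q_t)\le D_1/2$ has no converse in this model, even when the PPD is minimized over fields with an exponentially larger budget.

## 6 Limitations and Future Work

Theorem 1 is a black-box statement. It rules out constructions that use the layers of the data-generating flow as subroutines. We do not know how to obtain a result of the same generality for ordinary networks from a standard complexity assumption.

The path sampler may be fitted with $Q$ bits, but it may not call the oracle. Some restriction of this kind is necessary, since the generating flow has zero PPD against its own path. The theorem therefore does not exclude a learned path that has already acquired the generator's structure.

Finally, the theorem bounds the objective and its guarantee. It does not say that every minimizer produces poor samples. We have not optimized the exponent $1/200$, and the result is asymptotic.

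## 7 Conclusions

Relative to a random oracle, a small CNF can generate a distribution for which no batch-sampled path and field within an exponential budget give a nontrivial PPD guarantee on total variation. Within this budget, changing the kernel, coupling the batch, adding coordinates and fitting the path improve on the zero field by only a vanishing amount. The cause is the conservation law (7): the trimmed mass must disappear as the path approaches the data, and the continuity residual accounts for that loss.

## A Proof of Proposition 1

**Torus.** Under a von Mises density, the probability of being more than $\pi/4$ from the center is at most
$$\frac{(3\pi/2)e^{\kappa\cos(\pi/4)}}{(\pi/4)e^{\kappa\cos(\pi/8)}}\le6e^{-\kappa/5}=6/d^2.$$
So $\beta_y$ gives mass at least $1-6/d$ to the box of half-width $\pi/4$ around $\pi y$. This proves the bound on $\delta$.

The flow has three stages. The first sends the prior to the product density $N^{-1}\sum_s\beta_{(s,0)}$. On a coordinate whose target density is $g$, use the periodic field
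$$\frac{\int_0^\alpha\big((2\pi)^{-1}-g\big)}{(1-t)(2\pi)^{-1}+t\,g(\alpha)}.$$
It generates the path in its denominator. Since $g\ge d^{-20}/2\pi$ and $|g'|\le\kappa g$, the field and its derivative are polynomially bounded.

For the other stages write $x=(x',x'')\in\mathbb T^k\times\mathbb T^{3k}$. Let $\chi_0:\mathbb T\to[0,1]$ be smooth, equal to $1$ within $\pi/4$ of $\{0,\pi\}$, and equal to $0$ at distance $\pi/3$ or more. Let $\chi$ be the product of $\chi_0$ over the coordinates of its argument. Run each of the following fields for unit time:
$$\big(0,\ \pi\chi(x')F([x'])\big),\qquad\text{then}\qquad\big(\pi\chi(x'')G([x'']),\ 0\big).$$
Both are smooth and divergence-free, and each uses one oracle call.

Let $\Psi$ be the composition of their time-one maps. It translates the box around $\pi(s,0)$ onto the box around the data label with seed $s$. The final error is therefore at most $6/d$. Join the three stages by smooth time changes that are stationary near the junctions.

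**Euclidean.** Each complex coordinate of $\beta_y$ lies within $1/4$ of its center, except with probability $e^{-1/(32\sigma^2)}\le d^{-2}$. This proves the bound on $\delta$.

In the first stage, the path $\mathcal N(\pm t,\sigma^{2t}I)$ is generated by $\pm1+(x_j\mp t)\log\sigma$. Use the plus sign in the last $3k$ coordinates, and the posterior average over the two signs in the first $k$. In the other stages, replace translation by $\pi$ with rotation by $\pi$, and take $\chi_0$ equal to $1$ within $1/4$ of $\{\pm1\}$ and to $0$ beyond $1/3$.

Each $|x_j|$ grows by at most $1+\log(1/\sigma)$ in the first stage and is constant afterwards. So trajectories stay in the ball of radius $d^2$ with probability $1-O(1/d)$. Multiply the field by a smooth radial cutoff equal to $1$ on this ball and to $0$ outside twice the ball. The field and its divergence become polynomially bounded, and the total error is $O(1/d)$. ∎

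## B Proof of Lemma 2

**A common view.** Put $n=N^{1/3}$. Independently of $(F,G)$, draw an $n\times m$ array $A=(s_{ji})$ of independent uniform seeds, and a uniform row index $J$. Define the batch by
$$y_i=(s_{Ji}\oplus G(r_i),\,r_i).$$
Taking $r_i=F(s_{Ji})$ realizes the data experiment. Taking fresh independent uniform $r_i$ realizes the reference experiment. In both, $h(y_i)=s_{Ji}$.

Let $F_{\rm out}$ be the restriction of $F$ to the seeds absent from $A$. The *view* is
$$V=(A,J,G,F_{\rm out},\theta,\mathbf y,t,x,x_0,x_1),$$
with dummy values for the last three entries when $\theta=\bot$. Let $P$ and $P'$ be its laws in the two experiments, and let $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$.

Fix an array with distinct entries. The values of $F$ on its rows are uniform, and are independent of one another and of $(G,F_{\rm out})$. By the chain rule for mutual information,
$$\sum_{j=1}^n I\big(F(\text{row }j);\,G,F_{\rm out},\theta\big)\le\log(2^Q+1)\le Q.$$
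The $j$th term is the KL divergence between the two laws of $V$ given this array and $J=j$, because $(t,x,x_0,x_1)$ is drawn by the same rule in both experiments.

Squared Hellinger distance is at most the KL divergence, and is always at most $2$. The array has a repeated entry with probability at most $(nm)^2/2N$. Hence
$$H^2\le Q/n+(nm)^2/N\le2\eta^2 .$$
By Cauchy–Schwarz and the triangle inequality respectively, functions $f$ of the view satisfy
$$|\mathbb E_Pf-\mathbb E_{P'}f|\le2\eta\big(\|f\|_{L^2(P)}+\|f\|_{L^2(P')}\big),\tag{12}$$
$$\|f\|_{L^2(P)}\le\|f\|_{L^2(P')}+2\eta\qquad\text{if }|f|\le1.\tag{13}$$
The view determines whether $\mathcal B$ holds, and all functions below are set to zero off $\mathcal B$. The second claim of the lemma follows from (12).

**The field rarely queries the array.** Let $\mathcal H$ be the event that the procedure, on input $(t,x)$, calls $F$ at an entry of $A$. We claim that
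$$\mathsf E'[W\mathbf 1_{\mathcal H}]\le4\eta^2.\tag{14}$$
The rows other than $J$ are independent of the calls, so they contribute at most $Qnm/N$.

To handle row $J$, define for each fixed $\vartheta\in\Theta$
$$\Lambda_\vartheta(G)=\mathbb E_{t,x}\max_s\sum_{y:\,h(y)=s}b_y(t,x).$$
Here $b$ and the law of $(t,x)$ come from the kernel of $\vartheta$ with a batch uniform on $\mathcal Y^m$, so neither depends on $G$.

In the reference experiment, condition on $(F,G,t,x)$. The set of queried seeds is then fixed, and the batch has law $\omega$. By the definition of $b$, row $J$ contributes at most $Q\,\mathbb E\max_\vartheta\Lambda_\vartheta$.

For fixed $(\vartheta,t,x,s)$, the quantity
$$\sqrt N\sum_{y:\,h(y)=s}b_y=\sum_r\sqrt N\,b_{(s\oplus G(r),r)}$$
is a sum of independent random variables. By (6), each lies in $[0,1]$, and their total mean is at most $m/\sqrt N\le1$. The exponential of the sum therefore has mean at most $e^{e-1}\le e^2$. Jensen's inequality and a sum over $s$ give $\mathbb E\,e^{\sqrt N\Lambda_\vartheta}\le Ne^2$. Summing over $\vartheta$ and applying Jensen's inequality again gives
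$$\mathbb E\max_\vartheta\Lambda_\vartheta\le(Q+\log N+2)/\sqrt N .$$
The two contributions total at most $Q^2N^{-2/3}+Q(Q+\log N+2)N^{-1/2}$. Since $\log N\le3N^{1/6}$, $Q\ge2$ and $\eta\le1/100$, this is at most $4\eta^2$, which proves (14).

**Comparing residuals.** From the view, one can run the procedure until it halts or first queries an entry of $A$. So $W\mathbf 1_{\mathcal H}$ and $WR\,\mathbf 1_{\mathcal H^c}$ are functions of the view, and they are the same functions in both experiments.

By (12), the two expectations of $WR\,\mathbf 1_{\mathcal H^c}$ differ by at most $8Q^2\eta$. By (14) and $W^2\le W$, we have $\|W\mathbf 1_{\mathcal H}\|_{L^2(P')}\le2\eta$. By (13), $\|W\mathbf 1_{\mathcal H}\|_{L^2(P)}\le4\eta$. Cauchy–Schwarz then bounds the two expectations of $|WR|\mathbf 1_{\mathcal H}$ by $4Q^2\eta$ and $8Q^2\eta$. The three bounds sum to $20Q^2\eta$. ∎

## C Proof of Lemma 3

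Use the array and the view of Appendix B. In the data experiment, $y_1$ is uniform on $S$ given $(F,G)$, so
$$\mathsf E\,\Xi=\mathsf E\min\{1,NC(y_1)\}.$$
Define
$$C_A=\mathbb E_{\mathbf z\sim\mathrm{Unif}(S)^m}\big[c(\mathbf z,y_1)\,\mathbf 1\{\text{no seed of }\mathbf z\text{ occurs in }A\}\big].$$
This is a function of the view, because $(G,F_{\rm out})$ determines the elements of $S$ whose seeds are absent from $A$.

In the data experiment, $C_A\le C(y_1)$. Condition on $(F,G,J,y_1)$, and fix a batch $\mathbf z\in S^m$ that does not contain $y_1$. The other entries of $A$ avoid the seeds of $\mathbf z$ with probability at least $1-nm^2/N\ge1/2$. Hence the conditional mean of $C_A$ is at least $C(y_1)/2$. When $C(y_1)>0$, concavity gives
$$\min\{1,NC_A\}\ge\frac{C_A}{C(y_1)}\min\{1,NC(y_1)\}.$$
It follows that $\mathsf E\,\Xi\le2\,\mathsf E\min\{1,NC_A\}$.

In the reference experiment, $y_1$ is uniform on $\mathcal Y$ and independent of $(F,G)$. Dropping the indicator in $C_A$ gives
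$$\mathsf E'[NC_A]\le N\cdot3N^{5/2}/N^4=3N^{-1/2}\le\eta^2.$$
Apply (13) to $f=\min\{1,NC_A\}^{1/2}$. This gives $\mathsf E\min\{1,NC_A\}\le9\eta^2$, and hence $\mathsf E\,\Xi\le18\eta^2$. ∎
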